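# Estimating the perimeter without shape restrictions: inside samples, noisy labels and the limits of resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the perimeter of a set $G\subset(0,1)^d$, $d\ge2$, from points drawn inside $G$, or from points with inside/outside labels that may be wrong. The sampling density may be unknown, provided it is bounded away from zero and infinity. The error probability may also be unknown, provided it is bounded away from $1/2$. Our estimators are strongly consistent for every set of finite perimeter and positive volume compactly contained in the cube. Their error is controlled by a power of $\omega_G(\rho_n)$, the amount of boundary that can be removed by altering a volume $\rho_n$. Here $\rho_n=n^{-2/(d+1)}$ for uniform points with exact labels, $\rho_n=n^{-2/(d+2)}$ for a uniform inside sample or uniform points with constant label noise, and $\rho_n=(\log n/n)^{1/d}$ for an inside sample of unknown density or variable label noise. None of these scales can be replaced by one of smaller order. The power is one, which is optimal, except in the first case when $d\le3$ and in the second when $d=2$. The main tool is a second-order inequality for the covariogram of a bounded set of finite perimeter, proved with the regularity theory of minimal surfaces.

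**Mathematics Subject Classification.** 62G05, 62G20, 49Q15.

**Keywords and phrases.** Perimeter, Minkowski content, set estimation, universal consistency, label noise.

## 1. Introduction

*The problem.* Cuevas, Fraiman and Györfi [6] asked how little must be assumed about a set $G$ in order to estimate the measure of its boundary. They used uniform points with exact inside/outside labels, and proved consistency for the Minkowski content under a mild shape condition. They left two other designs open. For a single sample inside $G$, they expected that stronger assumptions on $G$ would typically be needed. For labels subject to error, they expected a loss of efficiency.

We show that neither design needs a stronger assumption on $G$, and we determine the loss in terms of the finest boundary detail that the data can measure.

*The sampling models.* Fix $M\ge2$. The $n$ observations are i.i.d. according to one of the following designs.

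- **(L)** $Z_i$ is uniform on $[0,1]^d$ and carries the label $Y_i=\mathbb I_G(Z_i)$.
- **(I)** $Z_i$ is uniform on $G$.
- **(N)** As in (L), but each label is flipped with an unknown probability $p$, where $1-2p\ge1/M$.
- **(I′)** $Z_i$ has an unknown density $f$, with $f=0$ off $G$ and $1/M\le f\le M$ on $G$.
- **(N′)** $Z_i$ has an unknown density $f$ on $[0,1]^d$, with $1/M\le f\le M$. Its label is flipped with an unknown probability $p(Z_i)$, where $1-2p(\cdot)\ge1/M$.

The functions $f$ and $p(\cdot)$ need only be measurable.

*Earlier work.* Design (L) was studied by Cuevas *et al.* [8] and by Jiménez and Yukich [12], among others. García Trillos *et al.* [11] proved that in this design a graph cut is strongly consistent for the perimeter of every set of finite perimeter. Their bias bounds require a smooth boundary.

For inside samples, the results we know of impose shape restrictions. Cuevas *et al.* [7] treat planar sets under $r$-convexity. Arias-Castro and Rodríguez-Casal [3] and Aaron *et al.* [1] assume rolling conditions. In particular, [1] obtains the rate $(\log n/n)^{2/(d+1)}$ for $C^3$ boundaries.

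In a query model, Kothari *et al.* [13] and Neeman [15] dispense with shape restrictions by allowing $G$ to be altered on a small volume. We use that idea to measure how hard an individual set is.

*The results.* Write $P(G)$ for the perimeter and $TV$ for total variation in $\mathbb R^d$, and put
$$\omega_G(\delta)=P(G)-\inf\{TV(u):\ \|u-\mathbb I_G\|_1\le\delta\}.\tag{1.1}$$
This modulus tends to zero with $\delta$ for every set of finite perimeter. At any fixed confidence level, our estimators have error at most a constant times $\omega_G(\rho_n)^\kappa$, where:

| Design | $\rho_n$ | $\kappa$ |
|---|---|---|
| (L) | $n^{-2/(d+1)}$ | $\min\{1,d/4\}$ |
| (I), (N) | $n^{-2/(d+2)}$ | $\min\{1,(d+1)/4\}$ |
| (I′), (N′) | $(\log n/n)^{1/d}$ | $1$ |

The constant does not depend on the shape of $G$. This is Theorem 3.1, which also gives universal strong consistency. Theorem 3.3 shows, in every dimension and in all five designs, that no estimator can work at a scale of smaller order than $\rho_n$. Thus losing the outside sample has the same effect on the resolution as corrupting a fixed fraction of the labels.

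The main difficulty is to bound the bias with no regularity of $\partial G$. This is done in Theorem 2.2, which is purely geometric.

*Notation.* We write $|E|$ for volume, $\mathcal H^t$ for normalized Hausdorff measure, $B(x,r)$ for an open ball, $B_r=B(0,r)$, and $B(S,r)$ for the $r$-neighbourhood of a set. The uniform probability density on $B_\epsilon$ is $K_\epsilon$. The vector $V$ is uniform on $B_1$, and $b_d=\mathbb E|V_1|$. Positive constants $c,C$ may change from line to line.

*Standing assumptions.* The set $G$ is Borel, $\overline G\subset(0,1)^d$, $|G|>0$ and $P(G)<\infty$. For a given design, $\mathcal P_M$ is the family of all models of that design, with constant $M$, in which
$$G\subset[1/M,1-1/M]^d,\qquad |G|\ge1/M,\qquad P(G)\le M.$$
Every $G$ under consideration satisfies these conditions for some $M$.

## 2. Geometric tools. Construction of the estimators

We first relate the perimeter to the Minkowski content. We then prove the geometric inequality and define the estimators. In this section, constants depend only on $d$ unless indicated otherwise.

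### 2.1. Perimeter and Minkowski content

We refer to [2, 14] for sets of finite perimeter. The perimeter is $P(E)=TV(\mathbb I_E)$. When it is finite, let $s_E$ be $\mathcal H^{d-1}$ restricted to the reduced boundary $\partial^*E$, and let $\nu_E$ be the outer normal. Then $P(E)=s_E(\mathbb R^d)$ and
$$\int_E\operatorname{div}\phi=\int\phi\cdot\nu_E\,ds_E.$$
By mollification, this formula holds for continuous, compactly supported fields with bounded distributional divergence.

The target in [6] is the Minkowski content $L_0(G)=\lim_{\epsilon\to0}|B(\partial G,\epsilon)|/(2\epsilon)$. Put
$$q(x)=\inf_{0<r\le1}r^{-d}\min\{|B(x,r)\cap G|,\ |B(x,r)\setminus G|\},$$
and let $\pi(z)$ be the nearest point of $\partial G$ to $z$, which is unique for almost every $z$. The *double standardness almost everywhere* assumed in [6] implies that
$$|\{z\in B(\partial G,\epsilon_n):q(\pi(z))\le\gamma_n\}|=o(\epsilon_n)\quad\text{whenever }\epsilon_n,\gamma_n\downarrow0.\tag{2.1}$$

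**Proposition 2.1.** *If $G$ is a bounded Borel set, $L_0(G)$ exists and is finite, and (2.1) holds, then $P(G)=L_0(G)$.*

*Proof.* Rescale and truncate the signed distance to $\partial G$. This gives a $1/(2\epsilon)$-Lipschitz function with values in $[0,1]$ that equals $\mathbb I_G$ outside $B(\partial G,\epsilon)$. Lower semicontinuity of $TV$ yields $P(G)\le L_0(G)$.

For $\gamma>0$, the set $S_\gamma=\{x\in\partial G:q(x)\ge\gamma\}$ is compact. At its points $G$ has neither density zero nor density one, so $S_\gamma\subset\partial^*G$ up to an $\mathcal H^{d-1}$-null set. The relative isoperimetric inequality gives $s_G(B(x,r))\ge c_\gamma r^{d-1}$ for $x\in S_\gamma$ and $r\le1$.

A compact, countably rectifiable set has Minkowski content equal to its Hausdorff measure if such a lower bound holds for some Radon measure absolutely continuous with respect to $\mathcal H^{d-1}$ ([2], Theorem 2.104). We can therefore choose $\epsilon_n\downarrow0$ with $|B(S_{1/n},\epsilon_n)|/(2\epsilon_n)\le P(G)+1/n$. Now (2.1) gives $L_0(G)\le P(G)$. □

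### 2.2. The modulus and a second-order inequality

By the coarea formula, $\omega_G(\delta)$ is the largest mean reduction in perimeter produced by a random alteration of $G$ with mean volume at most $\delta$. The function $\omega_G$ is nondecreasing and concave, and $\omega_G(0+)=0$ by lower semicontinuity. Taking $u=(1-\delta/|G|)\mathbb I_G$ and using the isoperimetric inequality, we obtain
$$\delta\le\omega_G(\delta)\le P(G)\qquad(0<\delta\le|G|).\tag{2.2}$$

Upper bounds come from vector fields. If $\phi$ has compact support, $|\phi|\le1$ and $|\operatorname{div}\phi|\le\Lambda$ in the sense of distributions, then $\int u\operatorname{div}\phi\le TV(u)$. Hence
$$\omega_G(\delta)\le P(G)-\int_G\operatorname{div}\phi+\Lambda\delta.\tag{2.3}$$
For example, let $G$ be a $C^2$ domain whose boundary has reach at least $r$, and let $t$ be the outward signed distance. The field $(1-2|t|/r)_+\nabla t$ gives
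$$\omega_G(\delta)\le2d\,\delta/r.\tag{2.4}$$

Pairs of sample points give access to the averaged covariogram increment
$$P_\epsilon(G)=\frac{\mathbb E\|\mathbb I_G(\cdot+\epsilon V)-\mathbb I_G\|_1}{b_d\,\epsilon}.$$
The triangle inequality and the bound $\|\mathbb I_G(\cdot+v)-\mathbb I_G\|_1\le\int|v\cdot\nu_G|\,ds_G$ give
$$P_{2\epsilon}(G)\le P_\epsilon(G)\le P(G).\tag{2.5}$$
It is known that $P_\epsilon(G)\to P(G)$ as $\epsilon\to0$; see Galerne [10]. We need the following quantitative form.

**Theorem 2.2.** *There is a constant $C=C(d)$ such that, for every bounded set $G$ of finite perimeter and positive volume, and all $\epsilon,\delta>0$,*
$$P(G)-P_\epsilon(G)\le C\left\{\omega_G(\delta)+\Big(\frac{\epsilon\,\omega_G(\delta)}{\delta}\Big)^2P(G)\right\}.$$

The closest result we know is Theorem 1.1 of Neeman [15], for a Gaussian kernel. Its proof smooths and thresholds $\mathbb I_G$, and it allows an altered volume of order at least $\epsilon$. Even for a ball, the resulting bias bound is no better than order $\epsilon$. Theorem 2.2 gives the correct order $\epsilon^2$. This second power is what produces $\kappa=1$.

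*Two facts about minimal surfaces.* Define the excess by
$$\mathcal E_E(U)=\min_{|\xi|=1}\frac12\int_U|\nu_E-\xi|^2\,ds_E=s_E(U)-\Big|\int_U\nu_E\,ds_E\Big|,$$
and put $e_E(x,r)=r^{1-d}\mathcal E_E(B(x,r))$. Note that $\mathcal E_E(U)$ increases with $U$.

A set $F$ is a *$\lambda$-minimizer* in a ball $U$ if $s_F(U)\le s_{F'}(U)+\lambda|F\triangle F'|$ whenever $F\triangle F'\Subset U$. For such sets, $\partial F$ denotes the support of $s_F$. We use the following classical results ([14], Theorems 26.3 and 28.1).

**(R1)** There are $\sigma_0,c_0\in(0,1/4)$ with the following property. Suppose that $F$ is a $\lambda$-minimizer in $B(y,r)$, that $y\in\partial F$, and that $e_F(y,r)+\lambda r\le\sigma_0$. Then, in suitable orthonormal coordinates centred at $y$, the set $F$ agrees almost everywhere in $\{|x'|<c_0r,\ |x_d|<c_0r\}$ with the subgraph of a $C^1$ function $g$ satisfying $g(0)=0$ and $|\nabla g|\le1$.

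**(R2)** For a $0$-minimizer in $U$, let $\Sigma$ be the relatively closed set of boundary points in $U$ near which it is not a $C^1$ subgraph. Then $\Sigma$ is empty if $d\le7$. Otherwise $\mathcal H^t(\Sigma)=0$ for every $t>d-8$.

*Every set is an approximate minimizer.* Fix $G$ and $\delta$, and write $\omega=\omega_G(\delta)>0$ and $\Lambda=\omega/\delta$. Consider the $L^1$–$TV$ functional (see [4])
$$\mathcal N(v)=\inf_u\{TV(u)+\Lambda\|v-u\|_1\},$$
which is a seminorm on $L^1(\mathbb R^d)$. Concavity and monotonicity give $\omega_G(t)\le\omega+\Lambda t$. Thus $\mathcal N(\mathbb I_G)\ge P(G)-\omega$.

By the Hahn–Banach theorem, there is a function $H$ with $|H|\le\Lambda$, $\int_GH=\mathcal N(\mathbb I_G)$ and $|\int Hu|\le\|\nabla u\|_1$ for $u\in C_c^\infty$. A second application gives $H=\operatorname{div}\phi$ with $|\phi|\le1$. After mollification, we have a smooth field satisfying
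$$|\phi|\le1,\qquad|\operatorname{div}\phi|\le\Lambda,\qquad\int_G\operatorname{div}\phi\ge P(G)-2\omega.$$
Consequently $m=(1-\phi\cdot\nu_G)s_G$ is a nonnegative measure of total mass at most $2\omega$.

Let $F$ have finite perimeter, and let $\chi:\mathbb R^d\to[0,1]$ be Lipschitz with compact support. Integrating $\operatorname{div}(\chi\phi)$ over $G$ and over $F$ gives
$$\int\chi\,ds_G\le\int\chi\,ds_F+\int\chi\,dm+\int_{F\triangle G}(\Lambda\chi+|\nabla\chi|).\tag{2.6}$$
Now let $\chi$ increase to the indicator of a ball $U$ of radius $r$. We obtain
$$s_G(U)\le s_F(U)+m(U)+\Lambda|F\triangle G|\qquad\text{if }F\triangle G\Subset U.\tag{2.7}$$
Taking instead $F=\emptyset$ gives
$$s_G(U)\le m(U)+Cr^{d-1}\qquad\text{if }\Lambda r\le1.\tag{2.8}$$

We will bound the averaged excess
$$X(\epsilon)=\epsilon^{-d}\int\mathcal E_G(B(z,\epsilon))\,dz.$$
The first lemma treats a ball in which $G$ is nearly flat. The second will show that flat balls are reached quickly enough as the scale decreases.

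**Lemma 2.3.** *Put $\sigma_1=2^{-d}\sigma_0$ and $c_1=c_0/16$. If $e_G(x,r)\le\sigma_1$, $\Lambda r\le\sigma_1$ and $\epsilon\le c_1r$, then*
$$\epsilon^{-d}\int_{B(x,c_1r)}\mathcal E_G(B(z,\epsilon))\,dz\le C\Big\{m(B(x,r))+\frac{\epsilon^2}{r^2}s_G(B(x,r))\Big\}.$$

*Proof.* By scaling, assume $x=0$ and $r=1$. Write $m_1=m(B_1)$. Let $F$ minimize $P(F)+2\sigma_1|F\triangle G|$ subject to $F\triangle G\subset B_{3/4}$. A minimizer exists by compactness and lower semicontinuity. By (2.7),
$$2\sigma_1|F\triangle G|\le s_G(B_1)-s_F(B_1)\le m_1+\sigma_1|F\triangle G|.$$
Hence $|F\triangle G|\le Cm_1$.

The set $F$ is a $2\sigma_1$-minimizer in $B_{3/4}$. Moreover $\int_{B_1}\nu_F\,ds_F=\int_{B_1}\nu_G\,ds_G$, so $\mathcal E_F(B_1)\le\mathcal E_G(B_1)\le\sigma_1$.

Fix a smooth cutoff $\chi$ supported in $B_{3c_1}$ and equal to one on $B_{2c_1}$. By (2.6),
$$\int\chi\,ds_G\le\int\chi\,ds_F+Cm_1.\tag{2.9}$$
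If $\partial F$ misses $B_{3c_1}$, then $s_G(B_{2c_1})\le Cm_1$, which proves the lemma.

Otherwise, choose $y\in\partial F\cap B_{3c_1}$ and apply (R1) in $B(y,1/2)$. We obtain a graph representation in a cylinder of radius $8c_1$ about $y$. In particular, $s_G(B_1)\ge s_F(B_1)\ge c$. It is therefore enough to bound the left side of the lemma by $C(m_1+\epsilon^2)$.

Extend the normal of the graph vertically:
$$\psi(x',x_d)=\frac{(-\nabla g(x'),1)}{\sqrt{1+|\nabla g(x')|^2}}.$$
Comparing $F$ with the subgraphs of $g+t\zeta$, for test functions $\zeta$ and $t\to0$, gives $|\operatorname{div}\psi|\le2\sigma_1$. This equation for $g$ is uniformly elliptic because $|\nabla g|\le1$. The interior difference quotient estimate gives $\int_{B_{4c_1}}|D\psi|^2\le C$.

Since $\psi=\nu_F$ on the graph, (2.9) yields
$$\frac12\int\chi|\nu_G-\psi|^2ds_G=\int\chi\,ds_G-\int\chi\,ds_F-\int(\mathbb I_G-\mathbb I_F)\operatorname{div}(\chi\psi)\le Cm_1.\tag{2.10}$$

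On $B_{3c_1}$, define
$$w(x)=\epsilon^{-d}\int_{B(x,\epsilon)}|\psi(x)-\psi(z)|^2dz.$$
This function is continuous, bounded by $C$ and independent of $x_d$. It satisfies $\int_{B_{3c_1}}w\le C\epsilon^2$.

Let $\nu_d$ be the vertical component of $\nu_G$. The vertical component of $\psi$ is at least $2^{-1/2}$, so $1/4\le\nu_d+|\nu_G-\psi|^2$. Apply (2.10), and the Gauss–Green formula for the vertical field of size $\chi w$, to get
$$\frac14\int\chi w\,ds_G\le\int_Gw\,\partial_d\chi+Cm_1\le C(\epsilon^2+m_1).\tag{2.11}$$

Finally, use $\xi=\psi(z)$ in the definition of $\mathcal E_G(B(z,\epsilon))$. The left side of the lemma is then at most $C\int\chi(|\nu_G-\psi|^2+w)\,ds_G$. Inequalities (2.10) and (2.11) finish the proof. □

Put $\sigma=4^{1-d}\sigma_1$. Call a number *dyadic* if it is an integer power of two.

**Lemma 2.4.** *There are $\eta,\tau\in(0,1/4)$, depending only on $d$, with the following property. Suppose that $E$ has finite perimeter and that $s_E(B_1)\le s_{E'}(B_1)+\eta$ whenever $E\triangle E'\Subset B_1$. Let*
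$$D=\{y\in B_{1/2}:e_E(y,t)>\sigma\text{ for every dyadic }t\in[\tau,1/4]\}.$$

*(a) The set $D$ is covered by a finite, possibly empty, family of balls $B(y_j,t_j/4)$, with $t_j\in[\tau,1]$ dyadic and $\sum_jt_j^{d-3}\le1/2$.*

*(b) If $e_E(0,1)\le\sigma$, then $D$ is empty.*

*Proof.* Suppose that $E_k$ are counterexamples with $\eta_k,\tau_k\to0$, and let $D_k$ be the corresponding sets. Comparison with $E_k\setminus B_t$ bounds their perimeters in $B_1$. Along a subsequence, $E_k\to F$ in $L^1(B_1)$ and $\mathcal H^{d-1}((E_k\triangle F)\cap\partial B_t)\to0$ for almost every $t$.

If $F'\triangle F\Subset B_t$, comparison with $(F'\cap B_t)\cup(E_k\setminus B_t)$ gives, for almost every such $t$,
$$s_F(B_t)\le\liminf_k s_{E_k}(B_t)\le\limsup_k s_{E_k}(B_t)\le s_{F'}(B_t).$$
Thus $F$ is a $0$-minimizer. Taking $F'=F$ shows that $s_{E_k}\to s_F$ vaguely in $B_1$. Hence the nonnegative measures $(1-\xi\cdot\nu_{E_k})s_{E_k}$ converge vaguely to $(1-\xi\cdot\nu_F)s_F$ for every unit vector $\xi$.

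Let $\Sigma'=\Sigma\cap\overline B_{1/2}$, and suppose that $y_k\to y\in\overline B_{1/2}\setminus\Sigma'$. For some dyadic $t\le1/8$, we have $\mathcal E_F(B(y,2t))<\sigma t^{d-1}$. Vague convergence gives $e_{E_k}(y_k,t)\le\sigma$ for large $k$, so $y_k\notin D_k$. Therefore every open set containing $\Sigma'$ eventually contains $D_k$.

By (R2), the compact set $\Sigma'$ is empty if $d\le7$ and is $\mathcal H^{d-3}$-null otherwise. It has a finite cover of the kind required in (a), so (a) holds for large $k$.

If $e_{E_k}(0,1)\le\sigma$ for infinitely many $k$, then $\mathcal E_F(B_1)\le\sigma$. Thus $e_F(y,1/2)\le\sigma_0$ throughout $\overline B_{1/2}$. By (R1), $\Sigma'$ is empty, and so is $D_k$ for large $k$. Both conclusions therefore hold eventually, a contradiction. □

*Proof of Theorem 2.2.* Put $\eta_1=\min\{\sigma_1,\eta/(1+|B_1|)\}$ and $R=\eta_1/\Lambda$. Call the radii $2^{-j}R$, $j\ge0$, *admissible*.

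**Step 1: discarding points where $m$ is large.** Call $x\in\partial^*G$ *light* if $m(B(x,r))\le\eta_1r^{d-1}$ for every admissible $r$. Let $S_0$ be the rest of $\partial^*G$. By (2.8), each point of $S_0$ is the centre of a ball $U$ with $s_G(U)\le Cm(U)$. The Besicovitch covering theorem gives
$$s_G(S_0)\le C\omega.\tag{2.12}$$

If $x$ is light and $r$ is admissible, then $s_G(B(x,r))\le Cr^{d-1}$. Moreover, by (2.7), Lemma 2.4 applies to $(G-x)/r$.

**Step 2: covering by flat balls.** For light $x$, let $r(x)$ be the largest admissible radius with $e_G(x,r)\le\sigma$. It exists because $e_G(x,r)\to0$ on the reduced boundary. By Lemma 2.4(b),
$$x,y\text{ light and }|x-y|<r(x)/2\quad\Longrightarrow\quad r(y)\ge\tau r(x).\tag{2.13}$$

Put $a=c_1/40$. By the Vitali covering lemma, there are light points $x_i$, with $r_i=r(x_i)$, such that the balls $B(x_i,ar_i)$ are disjoint and the balls $B(x_i,5ar_i)$ cover all light points.

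Let $U_i=B(x_i,r_i/4)$. By (2.13), intersecting balls $U_i$ have comparable radii. Disjointness of the smaller balls then shows that the $U_i$ have bounded overlap. Also $e_G(x_i,r_i/4)\le\sigma_1$.

**Step 3: counting the balls.** We claim that
$$\sum_{i:\,r_i<R}r_i^{d-3}\le CR^{-2}P(G).\tag{2.14}$$
For exact minimizers, estimates of this kind on regularity scales were developed by Cheeger and Naber [5]. Here a direct recursion is sufficient.

It is enough to consider a finite subfamily. For that subfamily, let $Q$ be the supremum, over light $x$ and admissible $r$, of
$$r^{3-d}\sum_{i:\ x_i\in B(x,r/2),\ r_i\le r}r_i^{d-3}.$$
This supremum is finite, since the sum is empty for all but finitely many admissible $r$.

Fix $x$ and $r$. By disjointness, the terms with $r_i\ge\tau r$ contribute at most $Cr^{d-3}$ to the sum. For every other term, $(x_i-x)/r$ belongs to the set $D$ of Lemma 2.4. These centres are therefore covered by balls of radii $t_jr/4$.

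Each such ball that contains a centre lies in a ball of radius $t_jr/2$ about a light point. Since $r_i<\tau r\le t_jr$, its contribution is at most $Q(t_jr)^{d-3}$. Hence $Q\le C+Q/2$, and $Q\le C$.

If $r_i<R$, then $s_G(B(x_i,R))>\sigma R^{d-1}$. A maximal $R/2$-separated subset of these centres consequently has at most $CP(G)R^{1-d}$ elements. The balls of radius $R/2$ about its elements cover all these centres, and each contributes at most $QR^{d-3}$. This proves (2.14).

**Step 4: summing the excess.** Call $i$ *large* if $5ar_i\ge\epsilon$. If $B(z,\epsilon)$ meets $B(x_i,5ar_i)$ for a large $i$, then $z\in B(x_i,c_1r_i/4)$. The contribution of these $z$ to $X(\epsilon)$ is bounded by Lemma 2.3, applied in $U_i$.

For all other $z$, use $\mathcal E_G(B(z,\epsilon))\le s_G(B(z,\epsilon))$. By Fubini's theorem, their contribution is at most
$$Cs_G(S_0)+C\sum_{i\text{ not large}}s_G(U_i).$$
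In the last sum, $1\le C\epsilon^2/r_i^2$. Bounded overlap and (2.12) therefore give
$$X(\epsilon)\le C\omega+C\epsilon^2\sum_i r_i^{-2}s_G(U_i).$$
For $r_i=R$, use bounded overlap again. For $r_i<R$, use $s_G(U_i)\le Cr_i^{d-1}$ and (2.14). We conclude that
$$X(\epsilon)\le C\{\omega+\Lambda^2\epsilon^2P(G)\}.\tag{2.15}$$

**Step 5: returning to the covariogram.** Let $u=K_\epsilon*\mathbb I_G$. For $|v|\le\epsilon$, the function $k_v(y)=\int_0^1K_\epsilon(y+tv)\,dt$ is a probability density bounded by $C\epsilon^{-d}\mathbb I_{B_{2\epsilon}}$. For almost every $z$,
$$u(z)-u(z+v)=\int k_v(z-x)\,v\cdot\nu_G(x)\,ds_G(x).$$
Let $\xi_z$ attain the minimum in $\mathcal E_G(B(z,2\epsilon))$. Since convolution contracts $L^1$,
$$\int|v\cdot\nu_G|\,ds_G-\|\mathbb I_G(\cdot+v)-\mathbb I_G\|_1\le\iint k_v(z-x)\big\{|v\cdot\nu_G|-\operatorname{sgn}(v\cdot\xi_z)\,v\cdot\nu_G\big\}\,ds_G(x)\,dz.$$
The expression in braces is nonnegative, so we may replace $k_v$ by its upper bound. For $v=\epsilon V$, that expression has mean $b_d\epsilon(1-\xi_z\cdot\nu_G)$. Thus $P(G)-P_\epsilon(G)\le CX(2\epsilon)$, and (2.15) completes the proof. □

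### 2.3. The estimators

Take $\rho=\rho_n$ and $\kappa$ from the table. The estimators involve one constant $A\ge1$, which sets the confidence level. Put $W_i=1$ for inside samples and $W_i=2Y_i-1$ for labelled samples.

*Designs (L), (I) and (N).* Differences $Z_i-Z_j$ are reduced modulo $\mathbb Z^d$ to $[-1/2,1/2)^d$. In (L), we use the graph cut of [11]:
$$S(\epsilon)=\frac1{b_d\epsilon\,n(n-1)}\sum_{i\ne j}K_\epsilon(Z_i-Z_j)|Y_i-Y_j|,\qquad\hat\theta=1.$$
In (I) and (N), we compare pair counts at two scales:
$$U(\epsilon)=\frac1{n(n-1)}\sum_{i\ne j}W_iW_jK_\epsilon(Z_i-Z_j),\qquad S(\epsilon)=\frac{2\{U(\epsilon)-U(2\epsilon)\}}{b_d\epsilon}.$$
Set $\hat\theta=U(\rho)^2$ in (I) and $\hat\theta=4U(\rho)$ in (N). These factors correct for the unknown volume and the unknown noise level.

Let $J$ be the largest integer with $4^J\rho\le1$. Define
$$T_{n,A}=\hat\theta^{-1}\max_{0\le j\le J}\{S(2^j\rho)-A\,4^{-\kappa j}\},\tag{2.16}$$
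with $T_{n,A}=0$ if $\hat\theta\le0$. The maximum selects the bandwidth from the data.

*Designs (I′) and (N′).* Partition $[0,1]^d$ into cubes of side $h=1/\lceil(A^2\rho)^{-1}\rceil$. Let $\hat G$ be the union of those cubes $Q$ for which $\sum_iW_i\mathbb I_Q(Z_i)\ge nh^d/A$. Define
$$T_{n,A}=\inf\{TV(u):\|u-\mathbb I_{\hat G}\|_1\le A^5\rho\}.\tag{2.17}$$
Minimizing a functional over a confidence neighbourhood is Donoho's method of one-sided inference [9].

## 3. Consistency and resolution

### 3.1. Upper bounds

**Theorem 3.1.** *Fix one of the five designs and $d\ge2$.*

*(a) For every $M$, there are $A_0,C,n_0$, depending only on $d$ and $M$, such that*
$$\mathbb P\{|T_{n,A}-P(G)|>CA^5\,\omega_G(\rho_n)^\kappa\}\le C/A^2$$
*for every model in $\mathcal P_M$, whenever $n\ge n_0$ and $A_0\le A\le\log n$.*

*(b) Let $N$ be the largest power of two not exceeding $n$. Let $T_n^*=T_{N,\log N}$, computed from the first $N$ observations. Then $T_n^*\to P(G)$ almost surely for every model in $\bigcup_M\mathcal P_M$.*

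Note that $T_n^*$ does not depend on $M$.

*Proof.* Constants may now depend on $M$, and $n$ is taken sufficiently large.

**Designs (L), (I), (N): means.** All bandwidths are at most $2\sqrt\rho<1/M$. Reduction modulo $\mathbb Z^d$ therefore does not affect the increments of $\mathbb I_G$. In (L), $\mathbb ES(\epsilon)=P_\epsilon(G)$, and we put $\theta=1$.

In (I) and (N), we have $\mathbb E[W_1\zeta(Z_1)]=\int_{[0,1]^d}g\zeta$ for bounded $\zeta$, where $g=a\mathbb I_G+b$. In (I), $a=1/|G|$ and $b=0$. In (N), $a=2(1-2p)$ and $b=-a/2$. Put $\theta=a^2$, which is bounded above and away from zero in terms of $M$. Expanding $(g(x)-g(y))^2$ gives
$$\mathbb EU(\epsilon)=\int g^2-\tfrac12\theta b_d\epsilon P_\epsilon(G).\tag{3.1}$$
Hence $\mathbb ES(\epsilon)=\theta\{2P_{2\epsilon}(G)-P_\epsilon(G)\}$. By (2.5), in all three designs,
$$0\le\theta P(G)-\mathbb ES(\epsilon)\le2\theta\{P(G)-P_{2\epsilon}(G)\}.\tag{3.2}$$

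**Variances.** Consider a second-order $U$-statistic with kernel $H$, and let $H_1$ be the conditional mean of $H$ given one observation. Its variance is at most $C(\mathbb EH_1^2/n+\mathbb EH^2/n^2)$.

For $S(\epsilon)$ in (L), we have $0\le H\le C\epsilon^{-d-1}$, $H_1\le C/\epsilon$ and $\mathbb EH\le M$.

In (I) and (N), we have $\mathbb EH^2\le C\epsilon^{-d-2}$ and
$$|H_1|\le C\epsilon^{-1}|(K_\epsilon-K_{2\epsilon})*\mathbb I_G|.$$
The convolution is bounded by one and has $L^1$ norm at most $3\epsilon P(G)$. Thus $\mathbb EH_1^2\le C/\epsilon$.

Let $k=d+1$ in (L) and $k=d+2$ in (I) and (N). We have shown that
$$\operatorname{Var}S(\epsilon)\le C\{(n\epsilon)^{-1}+n^{-2}\epsilon^{-k}\}.$$
Since $n^{-2}=\rho^k$, $4\kappa\le k-1$ and $k\ge3$,
$$\sum_{j=0}^J4^{2\kappa j}\operatorname{Var}S(2^j\rho)\le C\sum_{j=0}^J\{(4^j\rho)^{(k-2)/2}+2^{-j}\}\le C.$$

In (I) and (N), we also have $\operatorname{Var}U(\rho)\le C(n^{-1}+n^{-2}\rho^{-d})\le C\rho^2$. Furthermore, $\int g^2$ equals $a$ in (I) and $a^2/4$ in (N). By (3.1) and Chebyshev's inequality, with probability at least $1-C/A^2$,
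$$|\hat\theta-\theta|\le CA\rho,\qquad|S(2^j\rho)-\mathbb ES(2^j\rho)|\le A4^{-\kappa j}\quad(0\le j\le J).$$

**Choice of scale.** On this event, (3.2) shows that the maximum in (2.16) is at most $\theta P(G)$. For each $j$, it is also at least $\mathbb ES(2^j\rho)-2A4^{-\kappa j}$. Since $\rho\le4^{-\kappa j}$ and $\rho\log n\to0$, we obtain
$$|T_{n,A}-P(G)|\le C\min_{0\le j\le J}\{P(G)-P_{2^{j+1}\rho}(G)+A4^{-\kappa j}\}.\tag{3.3}$$

Write $\omega=\omega_G(\rho)$ and $w=\min\{\omega,1\}$. By (2.2), $\rho\le\omega\le M$. There is therefore $j\in\{0,\dots,J\}$ with $w\le4^{-j}<4w$. Theorem 2.2 gives
$$P(G)-P_{2^{j+1}\rho}(G)\le C(\omega+4^j\omega^2)\le C\omega.$$
The error is thus at most $CA\omega^\kappa$, which proves (a) for these designs.

**Designs (I′), (N′).** Again write $\mathbb E[W_1\zeta(Z_1)]=\int g\zeta$. Now $|g|\le M$, $g\ge M^{-2}$ on $G$, and $g\le0$ off $G$. For a cube of the partition, put $v_Q=\min\{|Q\cap G|,|Q\setminus G|\}$.

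Suppose that $v_Q\le h^d/A^2$ and that $A_0$ is large. If most of $Q$ lies outside $G$, then $\int_Qg\le h^d/(2A)$. If most of it lies inside, then $\int_Qg\ge3h^d/(2A)$. By Bernstein's inequality, $Q$ is assigned to the minority side with probability at most
$$\exp(-cnh^d/A^2)\le\exp(-cA^{2d-2}\log n)\le n^{-2}.$$
There are at most $n$ cubes. With probability at least $1-1/n$, we therefore have $|(\hat G\triangle G)\cap Q|\le A^2v_Q$ for every cube; this is automatic when $v_Q>h^d/A^2$.

The Poincaré inequality on cubes gives $\sum_Qv_Q\le ChP(G)$. Hence
$$|\hat G\triangle G|\le CA^4\rho\le A^5\rho.$$
It follows that $\mathbb I_G$ is admissible in (2.17), and that every admissible $u$ is within $2A^5\rho$ of $\mathbb I_G$. Thus
$$0\le P(G)-T_{n,A}\le\omega_G(2A^5\rho)\le2A^5\omega_G(\rho).\tag{3.4}$$
This completes (a).

**Strong consistency.** At sample size $N=2^l$, with $A=\log N$, the exceptional probabilities are $O(l^{-2})$. The right side of (3.3) tends to zero, as is seen by taking $j=J$. So does $\omega_G(2A^5\rho)$ in (3.4). The Borel–Cantelli lemma proves (b). □

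Together with Proposition 2.1, this answers the question on further designs in [6].

**Corollary 3.2.** *Suppose that $|G|>0$, $\overline G\subset(0,1)^d$, $L_0(G)$ exists and is finite, and $G$ is doubly standard almost everywhere. Then $T_n^*\to L_0(G)$ almost surely in each of the five designs.*

When $d=2$, estimator (2.17) can also be used in (I) and (N). By concavity, its error at a fixed confidence level is at most $C\sqrt{\log n}\,\omega_G(n^{-1/2})$. The power one is thus attained there up to a logarithmic factor.

### 3.2. Lower bounds

**Theorem 3.3.** *Fix one of the five designs and $d\ge2$. There are $M,c,C>0$, depending only on $d$, such that the following statements hold for all large $n$ and every estimator $T$.*

*(a) There is a model in $\mathcal P_M$ for which*
$$\mathbb P\{|T-P(G)|\ge c\}\ge1/3,$$
*although $G$ is a smooth domain bounded by finitely many spheres, $\partial G$ has reach at least $c\rho_n$, and $\omega_G(\delta)\le C\delta/\rho_n$ for all $\delta>0$.*

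*(b) For each $w\in(0,1]$, there is a model in $\mathcal P_M$ with $\omega_G(\rho_n)\le w+C\rho_n$ and $\mathbb P\{|T-P(G)|\ge w/2\}\ge1/3$.*

Domains are not required to be connected. By (a), if $\delta_n=o(\rho_n)$, no estimator has an error bound on $\mathcal P_M$ that tends to zero with $\omega_G(\delta_n)$. By (b) and Theorem 3.1, when $\kappa=1$, the minimax error on the subclass $\{\omega_G(\rho_n)\le w\}$ is of order $w$ throughout $2C\rho_n\le w\le1$.

There is also a direct geometric interpretation. Consider the models in $\mathcal P_M$ whose boundary is $C^2$ with reach at least $r_n$. Uniformly consistent estimation is impossible if $r_n\le c\rho_n$. It is possible if $r_n/\rho_n\to\infty$, by (2.4) and Theorem 3.1 with $A\to\infty$ slowly.

*Proof.* Let $G_0$ be the closed ball of radius $1/4$ at the centre of the cube.

(a) Put $h=c_2\rho_n$, with $c_2$ small. Choose $N_h\asymp h^{-d}$ disjoint balls $B(z_i,3h)\subset G_0$. Divide $R_i=B(z_i,2h)$ into the core $R_i^1=B(z_i,h)$ and the remaining shell $R_i^2$.

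Our sets are obtained from $G_0$ by removing, at each site, nothing, the core, the shell, or both. They satisfy $|G|\ge|G_0|/2$ and have boundary reach at least $h/2$. The bound on their moduli follows from (2.4).

We may give the statistician a Poisson sample. Put $\lambda=4n/|G_0|$. In labelled designs, use intensity $\lambda$ on the cube. In inside designs, use an intensity between $\lambda$ and $2\lambda$ on $G$, and zero elsewhere. There are at least $n$ points with probability tending to one, uniformly. Selecting $n$ of them at random then reproduces the original experiment.

We will construct two priors with the following properties:

- their mean perimeters are bounded and differ by at least a positive constant depending only on $d$;
- the variances of the perimeter tend to zero;
- the two mixture laws of the data are at total variation distance at most $1/10$.

For large $M$, both priors then give $\mathcal P_M$ probability tending to one. If the conclusion failed with $c$ at most a quarter of the gap between the means, thresholding $T$ at their midpoint would give a test whose two error probabilities sum to at most $2/3+o(1)$. The third property forces that sum to be at least $9/10$.

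**Designs (L), (I), (N).** Use intensity $\lambda\mathbb I_G$ in (I), and $p=1/4$ in (N). Under both priors, the sites are independent. Under the first, remove all of $R_i$ with probability $h$. Under the second, remove only the core with probability $h$ and only the shell with probability $h$. Otherwise remove nothing.

The mean perimeters are bounded and differ by $2hN_h\mathcal H^{d-1}(\partial B_h)\asymp1$. The variances are $O(h^{d-1})$.

At one site, let $Q_1,Q_2$ be the laws of the data in the core and the shell when these belong to $G$. Let $Q_1',Q_2'$ be their laws after removal. The two mixture laws at this site differ by exactly
$$h\,(Q_1'-Q_1)\otimes(Q_2'-Q_2).\tag{3.5}$$

In (L), each factor has total variation at most $Cnh^d$, since the laws agree when the region contains no point. Summing over sites bounds the total distance by $Cn^2h^{d+1}=Cc_2^{d+1}$.

In (I) and (N), the Poisson likelihood ratio gives
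$$\chi^2(Q_l',Q_l)=\exp(\gamma\lambda|R_i^l|)-1,\qquad l=1,2,$$
with $\gamma=1$ and $\gamma=4/3$, respectively. This is at most $Cnh^d$, because $nh^d\le1$. Both mixtures dominate $\frac12Q_1\otimes Q_2$. By (3.5), their chi-square divergence is therefore at most $Ch^2(nh^d)^2$. Over all sites, it is at most
$$\exp(Cn^2h^{d+2})-1=\exp(Cc_2^{d+2})-1.$$
A small $c_2$ gives the required distance in all three designs.

**Designs (I′), (N′).** We use moment matching, as in the lower bounds for support size of Wu and Yang [16].

Give each site a value $t_i\in\{0\}\cup[1,2]$. Define $t(z)=t_i$ on $R_i$, $t(z)=1$ on the rest of $G_0$, and $t(z)=0$ elsewhere. Let $G=\{t>0\}$. In (I′), use intensity $\lambda t$. In (N′), use uniform locations and $\mathbb P(Y=1\mid Z=z)=(1+2t(z))/5$. The design restrictions hold with $M$ depending only on $d$.

Put $\ell=\lfloor\frac13\log(1/h)\rfloor$ and $u_j=1+j/\ell$ for $0\le j\le\ell$. Lagrange interpolation gives coefficients $a_j$ such that $\Pi(0)=\sum_ja_j\Pi(u_j)$ for every polynomial $\Pi$ of degree at most $\ell$. They satisfy
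$$\sum_j|a_j|\le\sum_j\frac{(2\ell)^\ell}{j!(\ell-j)!}\le(4e)^\ell\le h^{-4/5}.$$
Take the positive and negative parts of $h(\delta_0-\sum_ja_j\delta_{u_j})$. Complete each to a probability measure by adding mass at $1$. The resulting measures have the same first $\ell$ moments, and give masses $h$ and $0$ to the origin.

Draw the $t_i$ independently from one or the other measure. The mean perimeters are bounded and differ by a quantity of order one. The variances are $O(h^{d-1})$.

Write $v=\lambda|R_i|$. In (I′), the count at a site is sufficient and is Poisson with mean $vt_i$. Expand its probabilities in powers of $t_i$. Terms of degree at most $\ell$ cancel, so the distance between the mixtures at that site is at most
$$\sum_{j>\ell}\frac{(4v)^j}{j!}\le\sum_{j>\ell}(4ev/\ell)^j.\tag{3.6}$$
In (N′), the law of $j$ labels at a site is polynomial of degree at most $j$ in $t_i$. The distance is thus at most $\mathbb P\{\operatorname{Poisson}(v)>\ell\}$, which is also bounded by (3.6).

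We have $v\le Cc_2^d\log n$ and $\ell\sim(\log n)/(3d)$. Choose $c_2$ so that $4ev/\ell\le e^{-4d}$ for large $n$. Then (3.6) is at most $2h^{4d/3}$, and its sum over all sites tends to zero. This proves (a).

(b) Obtain $G_1$ from $G_0$ by removing finitely many separated interior balls with total perimeter $w$ and arbitrarily small total volume. Use uniform sampling, and constant noise where applicable. We can make the two sample laws differ by at most $1/10$ in total variation, with $|G_0\triangle G_1|\le\rho_n$. Then
$$\omega_{G_1}(\rho_n)\le w+\omega_{G_0}(2\rho_n)\le w+C\rho_n,$$
and the same final bound holds for $G_0$. The events $\{|T-P(G_i)|<w/2\}$, $i=0,1$, are disjoint. One of them therefore has probability at most $11/20$ under its own model. □

A lower bound on the density is sufficient for the results of [1] under rolling conditions. Without shape restrictions, neither of our two density bounds can simply be omitted.

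**Proposition 3.4.** *If either the upper or the lower bound on $f$ is omitted from (I′), no estimator converges in probability to $P(G)$ for all the resulting models, with $M$ arbitrary.*

*Proof.* Suppose that $T_n$ does. We work with unnormalized densities $f$, with $G=\{f>0\}$. Start from $f_0=\mathbb I_{G_0}$, and put $P_0=P(G_0)$. We construct $f_j$ and increasing $n_j$ such that
$$\mathbb P_{f_j}\{T_{n_j}>P_0+1/2\}>1/2.\tag{3.7}$$

At stage $j$, choose a finite union $D_j$ of separated balls with total perimeter one. Place the $D_j$ in pairwise disjoint open regions. We will have $\|f_j-f_{j-1}\|_1\le|D_j|$. These volumes can be chosen successively so small that $f_j$ converges in $L^1$ and every inequality (3.7) also holds under the limit $f$.

Suppose first that the lower bound is omitted. Place the regions inside $G_0$. The support of $f_{j-1}(1-\mathbb I_{D_j})$ has perimeter $P_0+1$, so consistency gives an $n_j$ for which (3.7) holds under that density. It still holds if we give the density a sufficiently small positive value on $D_j$. Call the result $f_j$. The limit is bounded and positive exactly on $G_0$, contradicting consistency.

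Suppose instead that the upper bound is omitted. Place the regions in $[1/8,7/8]^d\setminus G_0$. Consistency gives an $n_j$ for the density $f_{j-1}+\mathbb I_{D_j}$. Replace the added term by
$$\frac{|D_j|}{k}\sum_{i=1}^kK_r(\cdot-x_i),$$
where the $x_i$ are independent and uniform on $D_j$.

Two observations select the same bump with probability at most $n_j^2/k$, and $K_r*\mathbb I_{D_j}\to\mathbb I_{D_j}$ in $L^1$. After averaging over the $x_i$, the sample law therefore approaches the previous one in total variation as $k\to\infty$ and $r\to0$.

Choose $k$ large. Then choose $r$ so small that, in addition, each bump has height at least one and their total perimeter is at most $4^{-j}$. Some realization satisfies (3.7); call it $f_j$. The limit is at least one on $G=\{f>0\}$, and $P(G)\le P_0+1/3$. This again contradicts consistency. □

### 3.3. Examples

Inequality (2.3) turns Theorem 3.1 into explicit rates. We consider versions of two examples from [6], rescaled to fit in the unit square.

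*Infinitely many boxes.* Let $G$ be a union of squares with sides $a_k\asymp k^{-b}$, $b>1$, whose concentric doubles are disjoint. For each side of length at least $2t$, shorten it by $t$ at both ends and thicken it by $t$ in both normal directions. The resulting rectangles have disjoint interiors.

On each rectangle, use an outward normal field whose size decreases linearly from one on the side to zero at distance $t$. By (2.3),
$$\omega_G(\delta)\le4\sum_k\min\{a_k,2t\}+\delta/t\le Ct^{1-1/b}+\delta/t.$$
Hence $\omega_G(\delta)=O(\delta^{(b-1)/(2b-1)})$.

*A singular hypograph.* Let $F$ be the distribution function of a number with independent Bernoulli binary digits of parameter $p\in(0,1)\setminus\{1/2\}$. Take
$$G=\{(x,y):-1\le x\le2,\ -1\le y\le F(x)\}.$$
The graph over $[0,1]$ has length at most two. Cover it by the rectangles $I\times F(I)$, where $I$ runs over the dyadic intervals of length $2^{-k}$. With $\beta=(\sqrt p+\sqrt{1-p})/\sqrt2<1$,
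$$\sum_I\max\{|I|,|F(I)|\}\ge2-\sum_I\sqrt{|I|\,|F(I)|}=2-\beta^k.$$

Shorten each rectangle by $t$ at both ends of its longer direction, and enlarge it by $t$ on both sides in the other direction. Use an outward field along the latter direction, of size one across the original rectangle and decreasing linearly to zero in the added margins. Treat the straight sides as in the first example. Monotonicity of $F$ makes the supports disjoint, up to their boundaries. Thus
$$\omega_G(\delta)\le\beta^k+C2^kt+\delta/t.$$
Taking $t=(\beta/2)^k$ and optimizing over $k$ gives $\omega_G(\delta)=O(\delta^\alpha)$, where $\alpha=\log\beta/\log(\beta^2/2)$.

The perimeter of this set can therefore be estimated at rate $(\log n/n)^{\alpha/2}$, at any fixed confidence level, in each of the five designs.

## 4. Open problems and concluding remarks

*Low dimensions.* The scales $\rho_n$ are optimal in every dimension. We have not determined the best power of the modulus for (L) when $d=2,3$. Nor do we know whether the factor $\sqrt{\log n}$ is needed to obtain the power one for (I) and (N) when $d=2$.

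*Smooth classes.* Our optimality statements concern bounds valid for all sets of bounded perimeter. They do not assert minimax rates on a fixed smoothness class. For example, the rate in [1] for $C^3$ boundaries is faster than the rate obtained by inserting (2.4) into Theorem 3.1 for inside samples.

*Other designs.* Exact labels with an unknown density bounded away from zero and infinity form a special case of (N′), so our upper bound applies. Our lower bound for (N′) uses variable noise and leaves the exact resolution of that special case open. Errors in the locations $Z_i$ are another natural problem. Theorem 2.2 does not involve the design, and supplies a bias bound whenever the covariogram can be estimated.
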